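# The Exact Learning Curve of Power-Law Markov Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Counting arguments give lower bounds on the number of samples needed to learn the graph of a discrete Markov network, whatever its potentials. We ask how close any family of networks can come to such a bound. For configuration-model graphs with power-law exponent $2<\alpha\le3$ and large minimum degree, we determine the smallest achievable fraction of missed edges, for every fixed alphabet and every sample size on the scale of the counting bound. This fraction first falls linearly, exactly as counting allows. For $\alpha<3$ it then decays as a power of the sample size. Pairwise networks, which for a binary alphabet are Ising models, attain the whole curve with a polynomial-time learning algorithm. For $\alpha>3$, the counting bound is attained at the cost of at most one letter of the alphabet.**

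***Index Terms*—Markov network, power-law graph, Ising model, rate–distortion, successive decoding**

## I. Introduction

Learning the graph of a Markov network can be viewed as decoding a message: the graph is sent, and the samples are received. A sparse random graph with $p$ nodes and $m$ edges has entropy about $m\log p$, while $n$ samples over an alphabet of size $q$ carry at most $np\log q$. The natural measure of sample size is therefore
$$R=\frac{np\log q}{m\log p}.$$

Das, Netrapalli, Sanghavi and Vishwanath [1] apply this view to power-law graphs. Their converse holds for every family of discrete Markov networks and rules out exact recovery when $R<1/5$. Their achievability result concerns weakly coupled ferromagnets and needs far more samples when the degrees are large. They single out the range $2<\alpha<3$ for further work, and suggest that its dense core is the obstacle.

A converse for every family raises the question that a coding theorem would answer: *how much of a power-law graph can the best family of Markov networks reveal in $n$ samples?* To meet the counting bound, almost every observed symbol must carry a full $\log q$ of new information about the graph. This must happen even though all samples come from one distribution and interactions are confined to the graph itself. We show that it can be done, and that the dense core is what lets our construction start without loss.

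**Related Work:** Counting converses are known for degree-bounded graphs [2], Erdős–Rényi graphs [3] and power-law graphs [1], [4]. Stronger converses under restrictions on the couplings appear in [5], [6], and in [7] for approximate recovery. As [6] notes, counting is typically loose for such classes. General-purpose Ising learners [8], [9] have guarantees of the form $e^{O(\theta d)}\theta^{-c}\log p$, with $c\ge2$, for degree $d$ and coupling $\theta$. These are at least quadratic in $d$ for every $\theta$. Sharp constants are known for hidden-graph problems in which each pair of nodes has its own independent observation [10]. We know of no earlier family of Markov networks, over a fixed alphabet and with large degrees, shown to attain the constant in the counting bound.

Several of our tools are borrowed. We store patterns with one hidden unit each [11], and tie connected sets into single variables as in minor embedding [12]. We decode successively with unequal weights, as in sparse superposition codes [13]. The converse uses the type-counting argument of universal coding [14].

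**Main Results:** Define
$$\gamma=\frac{2(\alpha-2)}{\alpha-1},\qquad D_\alpha(R)=\max_{0\le s\le1}\,(s^\gamma-Rs).\tag{1}$$
For $2<\alpha\le3$ and every $q\ge2$, we prove that the optimal fraction of missed edges converges to $D_\alpha(R)$. For $\alpha>3$ it lies between $(1-R)_+$ and $\big(1-R\frac{\log(q-1)}{\log q}\big)_+$. These results concern the fraction of edges recovered, rather than exact recovery. The minimum degree tends to infinity, arbitrarily slowly. As in the converse of [1], the potentials may depend on the graph.

## II. Preliminaries

Let $G=(V,E)$ be a simple graph on $V=\{1,\dots,p\}$ with $m$ edges, and let $\mathcal A$ be an alphabet of fixed size $q\ge2$. A Markov network on $G$ is a strictly positive p.m.f. on $\mathcal A^p$ that is Markov with respect to $G$. By the Hammersley–Clifford theorem, it is a product of functions on the cliques of $G$. It is *pairwise* if only nodes and edges are needed. Logarithms are natural, and "w.h.p." means with probability tending to one as $p\to\infty$.

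**Ising Model:** We take $\mathcal A$ to consist of $q$ equally spaced reals, symmetric about zero, with mean square one. For $q=2$ this is $\{-1,1\}$, and pairwise networks are Ising models with node potentials.

### A. Learning Algorithm and Error Criterion

A *family* assigns a Markov network $f_G$ to each graph of an ensemble. We draw $G$ uniformly and observe $n$ i.i.d. samples $\mathbf x^n$ from $f_G$. A learning algorithm $\phi$ returns a set $\hat E=\phi(\mathbf x^n)$ of at most $m$ pairs. Its *distortion* is $\mathbb E|E\setminus\hat E|/m$.

Let $D^*$ be the infimum of the distortion over all families and algorithms. Throughout, $R>0$ is fixed and $n\sim Rm\log p/(p\log q)$.

## III. Configuration Model

We use the ensemble of [1]. The number of nodes of degree $j$ is proportional to $j^{-\alpha}$ for $d_{\min}\le j\le d_{\max}$, and $G$ is uniform among simple graphs with these degrees. Label the nodes so that $d_1\ge\dots\ge d_p$. Write $d=d_{\min}$ and $\operatorname{vol}(S)=\sum_{v\in S}d_v$. We assume:

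**(A)** $\alpha>2$ is fixed, $d\to\infty$, $d=p^{o(1)}$, $d=o(d_{\max})$, and $d_{\max}=o(p^{\min(1/3,1/\alpha)})$.

Comparing sums with integrals gives, for fixed $0<s\le1$,
$$m\sim\frac{pd}{\gamma},\qquad d_{\lceil sp\rceil}\sim d\,s^{\gamma/2-1},\qquad \operatorname{vol}(\{1,\dots,\lceil sp\rceil\})\sim2m\,s^{\gamma/2}.\tag{2}$$
In particular $n=\Theta(d\log p)=p^{o(1)}$. We begin with a standard switching estimate.

**Lemma III.1.** *The following hold for large $p$.*

*(a) For fixed $\varepsilon>0$ and any set $H$ of at most $(1-\varepsilon)m$ pairs, $P(H\subseteq E)\le\prod_{uv\in H}d_ud_v/(\varepsilon m)$.*

*(b) Let $U$ be a fixed set with $\operatorname{vol}(U)\le m/2$. If $H$ has bounded size and no pair inside $U$, then $P(H\subseteq E\mid G[U])\le\prod_{uv\in H}2d_ud_v/m$.*

*Proof.* Add the pairs one at a time, conditioning on the earlier ones. Suppose $G$ also contains the next pair $uv$. Choose an oriented edge $xy\notin H$ with $x$ outside the closed neighborhood of $u$ and $y$ outside that of $v$. Replace $uv,xy$ by $ux,vy$. The new graph is simple, has the same degrees, and contains the earlier pairs.

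There are at least $2m-2|H|-O(d_{\max}^2)\ge\varepsilon m$ choices, and each new graph arises in at most $d_ud_v$ ways. This proves (a). For (b), also require $x,y\notin U$. This preserves $G[U]$ and leaves at least $m/2$ choices. ∎

Let $e(S,T)$ count the ordered adjacent pairs in $S\times T$, and put $e(S)=e(S,S)/2$.

**Lemma III.2.** *W.h.p., the following hold.*

*(a) $e(S,T)=\operatorname{vol}(S)\operatorname{vol}(T)/(2m)+o(m)$, uniformly over $S,T\subseteq V$.*

*(b) $\sum_Kq^{|K|}\le p$, where $K$ ranges over the cliques with at least three nodes.*

*Proof.* In a uniform matching of half-edges, the main term in (a) is the mean up to $O(1)$. Switching two pairs changes $e(S,T)$ by $O(1)$, so Azuma's inequality bounds the probability of a deviation $\varepsilon m$ by $e^{-\Omega(\varepsilon^2m)}$. When $d_{\max}^2=o(m)$, the matching is simple with probability $e^{-O(d_{\max}^2)}$ [15]. Since $m/p\to\infty$, a union bound over the $4^p$ pairs of sets proves (a).

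For (b), split a $j$-clique into a cycle and $j(j-3)/2$ chords, and apply Lemma III.1(a) with $\varepsilon=1/2$. Each chord contributes at most $p^{-1/3}$. The sum over cycles is at most $(2\sum_vd_v^2/m)^j\le(4d_{\max})^j$. The expectation is thus at most
$$\sum_{j\ge3}(4qd_{\max})^jp^{-j(j-3)/6}=O(d_{\max}^3)=o(p).\qquad∎$$

Part (a) has two consequences that we use repeatedly. First, any two sets of linear size are joined by an edge. Second, if $\operatorname{vol}(T)=\Omega(m)$, then all but $o(p)$ nodes $v$ have at least
$$(1-o(1))\,d_v\operatorname{vol}(T)/(2m)\tag{3}$$
neighbors in $T$, even if $T$ depends on $G$. To see this, let $S$ be the set of nodes that fall short by a fixed factor. Then (a) forces $\operatorname{vol}(S)=o(m)$, so $|S|=o(p)$.

### A. A Structural Property of Power-Law Graphs

Fix $L\ge8$ and split $V$ into consecutive blocks $V_1,\dots,V_L$ of size $p/L$, ignoring rounding. Call $V_2\cup\dots\cup V_{L-2}$ the *bulk*. Its degrees are $\Theta(d)$, and those in the last two blocks are at most $2d$. Put $N=n^3$.

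**Lemma III.3.** *W.h.p. there are disjoint connected sets $T_1,\dots,T_N\subseteq V_{L-1}$, called selectors, and disjoint connected subsets of $V_L$, called cells, with the following properties.*

*(a) Every selector is adjacent to every cell.*

*(b) Each cell has $p^{o(1)}$ nodes, and the cells together have at least $p/(3L)$ nodes.*

*(c) Form a multigraph $\Gamma$ from the bulk–bulk and bulk–cell edges by contracting each cell. Call a bulk node regular if its $3L$-neighborhood in $\Gamma$ is a tree. Then all but $p^{o(1)}$ bulk nodes are regular.*

*Proof.* In each of the last two blocks, keep the nodes that have a neighbor outside that block. By (3), only $o(p)$ nodes are lost. The kept nodes induce a component of size at least $p/(2L)$, since otherwise they would split into two nonadjacent sets of linear size.

A connected graph with at least $b$ nodes and degrees at most $2d$ splits into connected pieces with sizes in $[b,3db]$. Indeed, repeatedly cut a minimal rooted subtree of size at least $b$ from a spanning tree, and attach the remainder to an adjacent piece. In $V_{L-1}$, take $b=\lfloor p/(6LdN)\rfloor$ and choose $N$ pieces as selectors. In $V_L$, take $b=d^2N^3$. These choices can be made from $G[V_{L-1}]$ and $G[V_L]$ alone, and we condition on these two graphs.

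Suppose a selector $T$ and a piece $C\subseteq V_L$ are nonadjacent. For each $a\in T$ fix an edge $ax$ leaving $V_{L-1}$, and for each $c\in C$ fix an edge $cy$ leaving $V_L$. Replace $ax,cy$ by $ac,xy$. For each $c$, the result is simple for all but $O(d_{\max}^2)=o(|T|)$ choices of $a$. It preserves the conditioning and has exactly one $T$–$C$ edge, so it arises in at most $2m$ ways. Hence
$$P(T,C\text{ are nonadjacent})\le\frac{4m}{|T||C|}=O(N^{-2}).$$
Let the cells be the pieces adjacent to all selectors. The other pieces contain $o(p)$ nodes in expectation. This proves (a) and (b).

Finally, apply Lemma III.1(b) with $U=V_{L-1}\cup V_L$. Each possible edge of $\Gamma$ contributes a factor at most $p^{-1+o(1)}$, so the expected number of cycles of length at most $6L+1$ is at most $p^{o(1)}$. The degrees in $\Gamma$ are also at most $p^{o(1)}$, and (c) follows. ∎

## IV. Learning Algorithm: Limits and Design

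### A. Lower Bound on Distortion (Converse)

The first $sp$ nodes span about $s^\gamma m$ edges, and their own samples can describe only $Rsm$ edges. The remaining nodes could encode further information about this core in their potentials. The proof shows that such information is negligible.

**Theorem IV.1.** *Under (A), $\liminf D^*\ge D_\alpha(R)$.*

*Proof.* Fix a family and an algorithm $\phi$, which we may take to be deterministic. Fix $s\in(0,1]$ with $Rs<1$, since other values contribute nothing positive to (1). Choose $0<\varepsilon<s$ with $Rs+2\varepsilon<1$, and put
$$S=\{v:\varepsilon p<v\le sp\},\qquad j=\lceil(Rs+\varepsilon)m\rceil.$$
Let $E_{\rm in}$ be the set of edges inside $S$, and let $E_{\rm out}=E\setminus E_{\rm in}$.

Call $G$ *good* if it satisfies Lemma III.2(b). Its list $\mathcal K$ of cliques of size at least three can be written with at most $p$ labels and separators, so there are at most $(p+1)^p$ possible lists.

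Given $E_{\rm out}$ and $\mathcal K$, call two sample arrays equivalent if they agree on $S$ and have the same pattern counts on every clique not contained in $S$. The number of classes is at most
$$q^{n|S|}(n+1)^{qp+q^2m+p}.$$
By the factorization, $f_G^{\otimes n}$ is constant on each class, so it is at most the reciprocal of the class size. Summing these reciprocals over $\mathcal K$ gives a function $F_{E_{\rm out}}$ such that, for all good $G$,
$$f_G^{\otimes n}\le F_{E_{\rm out}},\qquad\sum_{\mathbf x^n}F_{E_{\rm out}}(\mathbf x^n)\le p^{Rsm+o(m)}.$$
Here we used $n=p^{o(1)}$ and $p=o(m)$.

Degrees in $S$ are $p^{o(1)}$. Hence, for any fixed set $\hat E$ of at most $m$ pairs, Lemma III.1(a) gives
$$P(|\hat E\cap E_{\rm in}|\ge j)\le2^mp^{-(1-o(1))j}.$$
Given the degree sequence $\mathbf r$ of $E_{\rm in}$, the sets $E_{\rm in}$ and $E_{\rm out}$ are independent. There are at most $p^p$ values of $\mathbf r$. The probability that $G$ is good and $\phi$ finds at least $j$ edges inside $S$ is therefore at most
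$$\sum_{\mathbf r}\sum_{E_{\rm out}}P(E_{\rm out}\mid\mathbf r)\sum_{\mathbf x^n}F_{E_{\rm out}}(\mathbf x^n)\,P\big(|\phi(\mathbf x^n)\cap E_{\rm in}|\ge j\big)\le p^{-\varepsilon m+o(m)}.$$
This bound is uniform over families and algorithms. By (2) and Lemma III.2(a), w.h.p. $|E_{\rm in}|=(s^{\gamma/2}-\varepsilon^{\gamma/2})^2m+o(m)$. Subtract $j$, let $\varepsilon\to0$, and maximize over $s$. ∎

### B. Pairwise Networks and Their Learning Algorithm (Achievability)

We build a network in which each node reports a quantized weighted sum of some of its higher-degree neighbors. The cells supply fresh randomness for each sample. The weights are chosen so that the neighbors can be identified one group at a time.

**Gates:** Let $Q:\mathbb R\to\mathcal A$ be the nondecreasing step function that maps a standard normal variable to a uniform letter. Away from its jumps, $Q$ is odd and
$$Q(z)=\arg\max_{a\in\mathcal A}\,(az-c(a))$$
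for a suitable function $c$. For a standard Brownian motion $W$ and $0\le\tau<1$, put
$$\pi_\tau(a\mid z)=P(Q(W_1)=a\mid W_\tau=z),\qquad\sigma_\tau(a,z)=\partial_z\log\pi_\tau(a\mid z),$$
and let $J(\tau)=\mathbb E\,\sigma_\tau(Q(W_1),W_\tau)^2$. This function is positive and continuous. Itô's formula for the martingales $\pi_\tau(a\mid W_\tau)$ shows that the conditional entropy of $Q(W_1)$ given $W_\tau$ has derivative $-J(\tau)/2$. The entropy falls from $\log q$ to $0$, so
$$\int_0^1J(\tau)\,d\tau=2\log q.\tag{4}$$

Fix $0<\varepsilon<1/20$. By (4) and Fatou's lemma, we can choose $B$ so that the numbers $J_i=J(i/B)$, $0\le i<B$, have average $\bar J\ge2(1-\varepsilon)^2\log q$. By $L^2$ approximation, choose bounded functions $\psi_i(a,z)$, Lipschitz in $z$, with
$$\mathbb E\psi_i^2=1,\qquad\mathbb E[\psi_i\sigma_{i/B}]\ge(1-\varepsilon)\sqrt{J_i}.\tag{5}$$
Both expectations are evaluated at $(Q(W_1),W_{i/B})$.

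A *gate with $k$ inputs* sorts its inputs by label and splits them into consecutive groups of sizes $b_i=kJ_i/(B\bar J)+O(1)$, with $b_0$ odd. All inputs in group $i$ receive the same weight $w_i\sim(Bb_i)^{-1/2}$, so that
$$w_i^2J_i\sim\bar J/k.\tag{6}$$
Let $Z_i$ be the weighted sum over the groups before $i$. The output is $Q(Z_B)$.

We choose the $B$ weights generically, so that $Z_B$ never falls on a jump. This is possible because for even $q$ the sum over group $0$ is nonzero, while for odd $q$ zero is not a jump. The gate is then an odd function.

Suppose $k\to\infty$ and the inputs are independent and bounded, with mean zero and variance $1+o(1)$. The central limit and Berry–Esseen theorems give:

- **(G1)** $(Z_0,\dots,Z_B)$ converges in law to $(W_0,W_{1/B},\dots,W_1)$.
- **(G2)** If one or two inputs are held fixed, altering their values changes the output with probability $O(k^{-1/2})$, and changes each $Z_i$ by $O(k^{-1/2})$.

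Implied constants from now on may depend on $\alpha,q,R,\varepsilon,L$.

**The Circuit:** Fix a graph satisfying Lemmas III.2 and III.3. Put $k_2=\lfloor\gamma d/(7L)\rfloor$. For $3\le\ell\le L-2$, put
$$\lambda_\ell=\gamma\Big(\frac\ell L\Big)^{\gamma/2-1}\Big[\Big(\frac{\ell-1}L\Big)^{\gamma/2}-L^{-\gamma/2}\Big],\qquad k_\ell=\Big\lfloor(1-10\varepsilon)\frac mp\min(R,\lambda_\ell)\Big\rfloor.$$
Every $k_\ell$ is $\Theta(d)$.

A node of $V_2$ is *active* if it has at least $k_2$ neighbors in cells. For $\ell\ge3$, a node of $V_\ell$ is active if it has at least $k_\ell$ active neighbors in $V_2\cup\dots\cup V_{\ell-1}$. By (2), (3) and induction on $\ell$, all but $o(p)$ bulk nodes are active.

Each active node of $V_\ell$ chooses $k_\ell$ such neighbors as its *parents* and applies a gate to their values. Each cell carries one letter, called its *seed*. Inactive bulk nodes take independent uniform values.

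Large couplings alone would not implement this circuit, because children would bias their parents. The selectors cancel that effect exactly.

**Lemma IV.2.** *Let $\xi^1,\dots,\xi^N$ be distinct assignments of seeds to the cells. Choose $r$ uniformly and run the circuit on $\xi^r$. The resulting law on the bulk is a limit of marginals of positive pairwise networks whose graph is exactly $G$.*

*Proof.* Call a function *admissible* if it is a sum of node terms and terms on edges of $G$. Fix two letters $a_+,a_-$. Sufficiently large admissible penalties force each cell and selector to be constant, and each selector to carry $a_+$ or $a_-$. Let $y_r$ indicate that $T_r$ carries $a_+$, and add
$$\sum_{r=1}^Ny_r\Big(\tfrac12-\#\{C:x_C\ne\xi_C^r\}\Big).$$
This is admissible by Lemma III.3(a). The maximizers of the total form a union $\bigcup_r\Omega_r$. On $\Omega_r$, only $y_r$ equals one, the cells carry $\xi^r$, and all nodes outside selectors and cells are free.

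More generally, suppose an admissible $H$ has maximizer set $\bigcup_r\Omega_r$, where each $\Omega_r$ is nonempty and only $y_r$ equals one on it. Let $H'$ be admissible. For large $\Lambda$, the admissible function
$$\Lambda H+H'-\sum_ry_r\max_{\Omega_r}H'\tag{7}$$
has maximizer set $\bigcup_r\arg\max_{\Omega_r}H'$.

Apply (7) for $\ell=2,\dots,L-2$ in turn, taking $H'$ to be the sum of $x_vZ_B^{(v)}-c(x_v)$ over active $v\in V_\ell$. On each $\Omega_r$ the parents are already fixed, so this sets every such $x_v$ to its gate output.

For the final $H$, the law proportional to $e^{\beta H}$ tends to the uniform law on the maximizers as $\beta\to\infty$. The sets $\Omega_r$ have equal size, so $r$ is uniform in the limit. An arbitrarily small perturbation makes the interaction on every edge nonzero. ∎

For the analysis, let $X$ denote the output of the circuit on i.i.d. uniform seeds. We return to the $N$ stored assignments in Theorem IV.5. The algorithm needs no knowledge of the cells, selectors or active nodes.

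---

**Algorithm 1** Successive correlation decoding

**Require:** $\mathbf x^n$; $\hat E=\emptyset$

For each $3\le\ell\le L-2$ and $v\in V_\ell$:

1. Set $\mathcal C=V_2\cup\dots\cup V_{\ell-1}$, $\zeta=\sqrt{2\log q/k_\ell}$, and $\hat Z^{(t)}=0$ for $1\le t\le n$.
2. For $i=0,\dots,B-1$:
   - For $u\in\mathcal C$, compute $\hat\rho_u=\frac1n\sum_t\psi_i(x_v^{(t)},\hat Z^{(t)})\,x_u^{(t)}$.
   - Among the nodes with $\hat\rho_u>(1-4\varepsilon)\zeta$, select the $b_i$ with smallest labels, or all of them if there are fewer.
   - For each selected $u$, add $uv$ to $\hat E$, remove $u$ from $\mathcal C$, and add $w_ix_u^{(t)}$ to each $\hat Z^{(t)}$.

**Ensure:** $\hat E$

---

The *cone* of an active node consists of the node and its ancestors, viewed in $\Gamma$. Nodes with disjoint cones are independent. Every bulk value has mean zero, because the gates are odd. By (G1) and induction, a node whose cone is a tree has law within $o(1)$ of uniform.

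Fix a regular active $v\in V_\ell$ with $\ell\ge3$. Write $k=k_\ell$ and $g_i=\psi_i(X_v,Z_i)$, where $Z_i$ is the true partial sum at $v$. The *candidates* are the initial members of $\mathcal C$.

**Non-parent Nodes:** Most candidates are independent of $g_i$, and the others are only weakly correlated with it.

**Lemma IV.3.** *For all but $p^{o(1)}$ non-parent candidates $u$, the value $X_u$ is independent of $g_i$, with mean zero and variance $1+o(1)$. The remaining non-parent candidates satisfy $\mathbb E[g_iX_u]=o(k^{-1/2})$ uniformly.*

*Proof.* If $u$ is inactive or its cone misses that of $v$, then $X_u$ is independent of $g_i$ and $\mathbb E[g_iX_u]=0$. Among these nodes, the variance claim can fail only for the $p^{o(1)}$ that are not regular.

Otherwise $u$ is within distance $2L$ of $v$ in $\Gamma$, which leaves $p^{o(1)}$ possibilities. Its cone is connected, avoids $v$, and lies in the tree around $v$. It therefore meets the cone of exactly one parent $u'$ of $v$. The other inputs of $v$ are independent of $(X_u,X_{u'})$, so
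$$\mathbb E[g_iX_u]=\mathbb E[h(X_{u'})X_u],\qquad h(a)=\mathbb E[g_i\mid X_{u'}=a].$$
By (G2), $h$ has oscillation $O(k^{-1/2})$.

One of $u,u'$ lies outside the cone of the other. By the same tree argument, the other cone meets at most one of its input cones. By (G2) again, the law of $(X_u,X_{u'})$ is within $o(1)$ of the product of its marginals in total variation. Since $\mathbb EX_u=0$, we may subtract a constant from $h$, and the bound follows. ∎

**Parent Nodes:** The choice of weights gives the parents in every group the same guaranteed signal.

**Lemma IV.4.** *We have $\mathbb Eg_i^2=1+o(1)$. Every parent $u$ in group $i$ satisfies $\mathbb E[g_iX_u]\ge((1-\varepsilon)^2-o(1))\zeta$.*

*Proof.* The first claim follows from (G1) and (5). By (G1), uniform integrability and Gaussian integration by parts,
$$w_i\sum_{u\in\text{group }i}\mathbb E[g_iX_u]\longrightarrow\mathbb E\big[\psi_i\cdot(W_{(i+1)/B}-W_{i/B})\big]=\frac1B\mathbb E[\psi_i\sigma_{i/B}].$$

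For $u,u'$ in this group, $\mathbb E[g_i\mid X_u,X_{u'}]$ is a symmetric function with oscillation $O(k^{-1/2})$. The two inputs have mean zero, and swapping them changes their joint law by $o(1)$. Hence $\mathbb E[g_i(X_u-X_{u'})]=o(k^{-1/2})$.

Since $Bb_iw_i^2\to1$, each term of the sum equals $w_i\mathbb E[\psi_i\sigma_{i/B}]+o(k^{-1/2})$. Now apply (5) and (6). ∎

**Performance Analysis:** The two lemmas give the following bound.

**Theorem IV.5.** *Under (A), for every $\delta>0$ there are a family of pairwise networks and a choice of $\varepsilon,L$ such that, for large $p$, Algorithm 1 has distortion at most*
$$\int_0^1(\gamma s^{\gamma-1}-R)_+\,ds+\delta.\tag{8}$$
*The algorithm uses $O(np^2)$ arithmetic operations.*

*Proof.* First suppose that the samples are i.i.d. copies of $X$. Fix $v$ as above, and consider the statistics computed with the true partial sums.

Take a parent in group $i$, or an exceptional non-parent from Lemma IV.3. Its mean is on the correct side of the threshold by $\Omega(k^{-1/2})$. Hoeffding's inequality bounds its error probability by $e^{-\Omega(n/k)}=p^{-\Omega(1)}$, and there are only $p^{o(1)}$ such nodes.

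For every other non-parent, $g_iX_u$ is bounded, with mean zero and variance $1+o(1)$. Since $\zeta\to0$, Bernstein's inequality bounds the probability of passing the threshold by
$$\exp\Big(-(1-o(1))(1-4\varepsilon)^2\frac{n\log q}{k}\Big)\le p^{-\frac{1-8\varepsilon}{1-10\varepsilon}+o(1)}.$$
This survives a union bound over $p$ candidates.

Thus, with probability $1-p^{-\Omega(1)}$, at every stage $i$ all parents in group $i$ pass and no non-parent does. Parents in later groups may also pass, but they have larger labels. Induction on $i$ shows that the algorithm selects exactly group $i$ and keeps the true partial sum.

All but $o(p)$ bulk nodes are regular and active, so the expected fraction of edges recovered is at least
$$\frac{1-10\varepsilon}{L}\sum_{\ell=3}^{L-2}\min(R,\lambda_\ell)-o(1).$$
For $s\in((\ell-1)/L,\ell/L]$ we have $\lambda_\ell\le\gamma s^{\gamma-1}$, so at most $m$ pairs are returned. Also $\lambda_{\lceil sL\rceil}\to\gamma s^{\gamma-1}$ as $L\to\infty$. By bounded convergence, the distortion is within $\delta/2$ of the integral in (8) for large $L$ and small $\varepsilon$.

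It remains to obtain these samples from a Markov network. Draw $\xi^1,\dots,\xi^N$ independently and uniformly. They are distinct w.h.p., because there are $p^{1-o(1)}$ cells. The $n$ sampled indices $r$ are distinct with probability at least $1-n^2/N$. Given distinct indices, and averaged over the $\xi^r$, the samples are i.i.d. copies of $X$.

Hence, for our fixed graph, some choice of distinct assignments achieves the same distortion up to $o(1)$. Lemma IV.2 supplies a network whose $n$-sample law on the bulk is arbitrarily close to the resulting one. Graphs that fail Lemma III.2 or III.3 receive arbitrary networks and contribute $o(1)$. ∎

### C. Exponents Above Three

For $\alpha>3$, the earliest nodes have too few earlier neighbors to fill their samples with information. We avoid the ordering by reserving one letter as a rare flag.

**Theorem IV.6.** *Assume (A), with $\alpha>3$ and $q\ge3$, and put $R'=R\log(q-1)/\log q$. Then $\limsup D^*\le(1-R')_+$. Pairwise networks and $O(np^2)$ operations again suffice to come within any $\delta>0$ of this bound.*

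*Proof.* Now call a bulk node active if it has $k_2$ neighbors in distinct cells. By (3) and Lemma III.3, all but $o(p)$ bulk nodes are active. Each active node $u$ fixes $k_2$ such cells. It sets its flag $F_u$ to one if the sum of their seeds exceeds a common threshold.

Choose the threshold to avoid ties and to give $\theta=P(F_u=1)=\varepsilon+o(1)$. A flagged node takes the reserved letter $*$. Inactive bulk nodes take $*$ independently with probability $\theta$, through node potentials. Put $Y_u=(F_u-\theta)/\sqrt{\theta(1-\theta)}$.

Since $\gamma>1$, Lemma III.2(a) and (2) give $e(S)\le m|S|/p+o(m)$ for all $S$. By the deficiency form of Hall's theorem, all but $o(m)$ edges can be assigned to an endpoint, with at most $\lceil m/p\rceil$ assigned to each node. Discard the edges that do not join two active nodes. These number at most $(\eta_L+o(1))m$, where $\eta_L\to0$ as $L\to\infty$. All but $(\eta_L/\varepsilon+o(1))p$ nodes therefore retain at least
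$$k=\lfloor(1-10\varepsilon)\min(R',1)\,m/p\rfloor$$
assigned edges.

Each such node takes $k$ of the corresponding neighbors as parents. When unflagged, it outputs a $(q-1)$-letter gate of their values $Y_u$, with ties removed by a negligible shift of the jumps. Other unflagged active nodes take a fixed letter. Two applications of (7) realize this circuit. The first fixes the flags. The second uses the admissible terms $\mathbb I(x_v\ne*)(x_vZ_B^{(v)}-c(x_v))$.

Run Algorithm 1 at every bulk node, with all other bulk nodes as candidates. Replace $q$ by $q-1$, $k_\ell$ by $k$, and $x_u$ by $Y_u$, and set $\psi_i(*,z)=0$.

At a regular node $v$ with a gate, the parent flags are i.i.d. and independent of $F_v$. Lemma IV.4 therefore holds with both its mean and its second moment multiplied by $1-\theta$. The mean still exceeds the threshold by $\Omega(k^{-1/2})$, since $(1-\varepsilon)^3>1-4\varepsilon$.

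A non-parent $u$ shares at most one seed with $v$ and its parents, because the neighborhood of $v$ is a tree. If it shares none, $Y_u$ is independent of $g_i$, with mean zero and variance one. Only $p^{o(1)}$ nodes share one. For these, $Y_u$ and $g_i$ are independent given that seed. Both conditional means have oscillation $O(k^{-1/2})$ by Berry–Esseen, so $\mathbb E[g_iY_u]=O(1/k)$.

The rest of the proof of Theorem IV.5 now applies. The expected fraction of edges recovered is at least $(1-\eta_L/\varepsilon)(1-10\varepsilon)\min(R',1)-o(1)$. Let $L\to\infty$ and then $\varepsilon\to0$. ∎

**Consequences of Theorems IV.1 and IV.5:** If $2<\alpha\le3$, then $\gamma\le1$ and $\gamma s^{\gamma-1}$ is nonincreasing. The integral in (8) then equals $\max_s(s^\gamma-Rs)$, so the two bounds coincide.

**Corollary IV.7.** *Under (A), for $2<\alpha<3$ and every fixed $q\ge2$,*
$$\lim_{p\to\infty}D^*=\begin{cases}1-R,&R\le\gamma,\\[4pt]\dfrac{3-\alpha}{\alpha-1}\left(\dfrac\gamma R\right)^{\frac{2\alpha-4}{3-\alpha}},&R\ge\gamma.\end{cases}$$
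*For $\alpha=3$, the limit is $(1-R)_+$.*

For example, at $\alpha=5/2$ the distortion is $1-R$ up to $R=2/3$, and $4/(27R^2)$ afterwards. At $\alpha=3$, an Ising model can reveal almost all edges in $(1+o(1))d_{\min}\log_2p$ samples, and no binary Markov network has a smaller constant. Since $d_{\min}$ may grow arbitrarily slowly, the formulas also hold for constant $d_{\min}$, up to an additive error that vanishes as that constant grows.

**Comparison with Previous Results:** Counting, as used in [1]–[4], leads to the bound $(1-R)_+$ on distortion. For $2<\alpha\le3$, Corollary IV.7 shows that no argument valid for all potentials can improve this bound when $R\le\gamma$. For $\alpha<3$ and $R>\gamma$, it gives the exact additional cost of the core.

The achievability bound of [1] is at least of order $d_{\min}^4\log p$, and those of [8], [9] are at least of order $d_{\min}^2\log p$. They give exact recovery for prescribed classes of potentials. Ours is linear in $d_{\min}$ with the optimal constant, but it uses large potentials designed for the graph.

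## V. Conclusion

For exponents $2<\alpha\le3$ and large minimum degree, we have determined how much of a power-law graph a Markov network over a fixed alphabet can reveal from a given number of samples. Pairwise interactions and successive correlation tests are optimal.

For $\alpha>3$ a gap remains. The value of $R$ needed to recover almost all edges is at least $1$. It is at most $\gamma<2$ for every alphabet, and at most $\log q/\log(q-1)$ for $q\ge3$. Whether it always equals $1$ is open. We have not treated $\alpha\le2$, or the sharp constant for exact recovery.
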